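# Nearly Instance-Optimal Private Optimization Under Hard Constraints in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

When the right-hand side of $m$ linear constraints depends on private data, a differentially private solver that never violates them must leave some slack. We give a polynomial-time algorithm that takes any linear dependence of the right-hand side on the data and builds a mechanism whose slack is within a factor of $O(\log\log m)$ of the best possible. The comparison is with all private mechanisms, and the factor does not depend on $\epsilon$, $\delta$, or the size of the data universe. The same ratio holds for the objective loss of every bounded linear program with linearly independent constraints. The method also gives an $O(\log\log m)$-approximation to the optimal mechanism for answering any set of linear queries with small maximum error. Earlier general-purpose mechanisms lose a power of $\log m$.

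## 1 Introduction

Consider maximizing an objective subject to $Ax\le b(D)$, where $b(D)\in\mathbb R^m$ summarizes a sensitive database $D$. Muñoz Medina, Syed, Vassilvitskii, and Vitercik [MSVV21] asked how to do this under differential privacy (DP) when a violated constraint is unacceptable. They lower each coordinate of $b(D)$ by independent truncated Laplace noise and solve the tightened problem. They prove that this is optimal within $O(\log m)$ on one family of instances, in which $A$ is diagonal and each person affects one constraint.

In most applications a person affects many constraints, in a structured way. For example, suppose a clinic must order enough doses to meet its cumulative demand on each of $m$ days. A patient who arrives on day $j$ affects the constraints for days $j,\dots,m$. Independent noise then wastes more than $m/\epsilon$ doses per constraint, although correlated noise on a binary tree wastes only polylogarithmically many [DNPR10]. That construction is specific to prefix sums. We would like an algorithm that discovers the right noise by itself.

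*Given the way the constraints depend on the data, can we efficiently construct a mechanism that never violates them and is nearly the best for that instance?*

### 1.1 Results overview

A database is a histogram $D\in\mathbb Z_{\ge0}^N$ over $N$ types of record, and
$$b(D)=b_0+WD$$
for a public rational matrix $W$ with columns $w_1,\dots,w_N$. We measure slack using a nonempty rational polytope of *prices* $Y\subseteq\mathbb R^m_{\ge0}$. For $z\ge0$, let $\|z\|_Y=\max_{y\in Y}\langle y,z\rangle$. The simplex gives the largest slack, and a single point gives a weighted sum. Our benchmark is
$$\mathrm{OPT}_Y=\inf_M\ \sup_D\ \big\|\mathbb E[b(D)-M(D)]\big\|_Y .$$
Here $M$ ranges over all $(\epsilon,\delta)$-DP mechanisms that satisfy $M(D)\le b(D)$ with probability 1. They may be inefficient and need not add data-independent noise.

Throughout, $0<\epsilon\le1$, $0\le\delta\le\epsilon/10$, and
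$$L=\lceil\log_2\log_2(16m)\rceil .$$
All implied constants are absolute. Running times are polynomial in the bit length of the input.

**Theorem 1 (Hard constraints).** *Let $\delta>0$. Given $W,Y,\epsilon,\delta$, a polynomial-time algorithm samples a vector $Z$ such that $D\mapsto b(D)-Z$ is $(\epsilon,\delta)$-DP, $Z\ge0$ with probability 1, and*
$$\mathbb E\|Z\|_Y\le O(L)\cdot\mathrm{OPT}_Y .$$

Taking the prices to be dual solutions gives a guarantee for linear programs.

**Theorem 2 (Linear programs).** *Let $\delta>0$. Consider $\max\{\langle c,x\rangle:Ax\le b(D)\}$, and suppose $Y=\{y\ge0:A^\top y=c\}$ is nonempty and bounded. There is a polynomial-time $(\epsilon,\delta)$-DP solver that is always feasible and has expected objective loss $O(L)\cdot \mathrm{OPT}_Y$.*

*If $b(D)$ always lies in the column space of $A$, this is at most $O(L)$ times the worst-case expected loss of any always-feasible $(\epsilon,\delta)$-DP solver.*

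The hypotheses on $Y$ and $b(D)$ hold for every bounded program whose matrix $A$ has linearly independent rows, whatever $W$ is.

**Maximum error and pure differential privacy.** Dropping the sign requirement leaves the classical problem of answering linear queries. Let $\mathrm{OPT}_\infty=\inf_M\sup_D\mathbb E\|b(D)-M(D)\|_\infty$, over all $(\epsilon,\delta)$-DP mechanisms.

**Theorem 3 (Maximum error).** *Given $W,\epsilon,\delta$, a randomized polynomial-time algorithm constructs noise $Z$ such that $D\mapsto b(D)-Z$ is $(\epsilon,\delta)$-DP and*
$$\mathbb E\|Z\|_\infty\le O(L)\cdot\mathrm{OPT}_\infty .$$
*For $\delta>0$ the algorithm samples $Z$. For $\delta=0$ it outputs a density, which can be sampled to total variation distance $\beta$ in time polynomial in the input length and $\log(1/\beta)$.*

**Technique.** Let $K$ be the convex body of changes that must be hidden. Good noise comes from a convex set $S$ that is narrow in every coordinate and whose volume barely increases when $K$ is added to it. We find one by repeatedly replacing $S$ with $S+K$ and cutting $S$ whenever it becomes too wide. A cut deletes a slab and keeps one side at random.

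Any competing mechanism yields a potential function, which the algorithm never computes. Growth raises this potential only slightly. A cut lowers it, in expectation, by a constant fraction of the log-volume lost. So the cuts cannot keep up with rapid growth, and the growth must eventually slow down.

### 1.2 Additional related research

**Optimal mechanisms for linear queries.** Hardt and Talwar [HT10] introduced the problem of approximating the best mechanism for a given matrix. Their work, [BDKT12], and [NTZ13] give polylogarithmic ratios. For maximum error, the closest earlier result concerns the Gaussian factorization mechanism. It has error $O(\gamma_2(W)\sqrt{\log m\log(1/\delta)}/\epsilon)$, against a lower bound of $\Omega(\gamma_2(W)/\epsilon)$ [ENU20].

Neither side of that comparison can yield Theorem 3. For fixed $\epsilon$ and $\delta$, Gaussian noise is off by $\sqrt{\log m}$ on the identity matrix. The lower bound is off by $\sqrt{\log m}$ on prefix sums [BDL26]. Tight bounds are known for particular cases, including prefix sums [BDL26, HL26] and worst-case queries of bounded sensitivity [GKM21, DK22].

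**Private linear programming.** Benvenuti et al. [BBDH25] extend guaranteed feasibility to private constraint matrices. The solvers of [HRRU14, KMMST25, ENNV25] may violate or drop constraints.

**Tools.** Our final density generalizes the $K$-norm mechanism [HT10]. The reduction to additive noise follows [BDKT12], and the one-coordinate bound in Lemma 9 is the argument of [MSVV21]. The potential rests on a sumset lemma of Petridis [Pet12]. Cutting between doubly exponential quantiles adapts an idea from Indyk's $\ell_\infty$ nearest-neighbor structure [Ind01]. Sets of small boundary-to-volume ratio play a related role in Naor's work on random partitions [Nao21].

## 2 Differential privacy definition and notation

Two databases are *neighboring* if one is obtained from the other by adding a record. A mechanism $M$ is *$(\epsilon,\delta)$-DP* [DMNS06] if
$$\Pr[M(D)\in E]\le e^\epsilon\Pr[M(D')\in E]+\delta$$
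for all neighbors $D,D'$ and all Borel sets $E$.

Zero rows of $W$ need no noise, so we assume there are none. We write
$$\eta=\delta/\epsilon,\qquad v_j=w_j/\epsilon,\qquad \Delta_i=\max_j|W_{ij}|,\qquad\Delta=(\Delta_1,\dots,\Delta_m).$$
Volumes are taken in the column space of $W$. The support function of a set $K$ is $h_K(y)=\max_{v\in K}\langle v,y\rangle$, and $H$ is the binary entropy in nats. For Theorem 3, we take $Y$ to be the simplex.

## 3 Multi-dimensional optimization

### 3.1 The algorithm

For a probability vector $\mu$ on $[N]$ with positive entries, define
$$K_\mu=\Big\{\sum_j\alpha_jv_j:\ \sum_j|\alpha_j|\le1,\ \ \eta|\alpha_j|\le\mu_j\text{ for all }j\Big\}.$$
This symmetric polytope spans the column space of $W$, and its points satisfy $|x_i|\le\Delta_i/\epsilon$. Let $p_k=2^{-2^k}$, so that $p_L\le1/(16m)<p_{L-1}$. Let $T=\lceil100m\ln(2m)\rceil$.

**GrowAndCut$(K,R)$.** Start with $S=K$ and repeat the following steps.

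1. *Measure.* Let $X$ be uniform on $S$. For each $i$, estimate thresholds $\theta_{i,-L}<\dots<\theta_{i,L}$ such that, for $0\le k\le L$,
$$\Pr[X_i\ge\theta_{i,k}],\ \Pr[X_i\le\theta_{i,-k}]\in[0.9p_k,\,1.1p_k].$$
Let $\gamma_i$ be the largest gap between consecutive thresholds. Its endpoints have indices $k,k+1$ or $-k,-k-1$ for some $k\ge0$. Set $\rho_i=p_k$.

2. *Cut, if $\|\gamma\|_Y>2R$.* Find $y\in Y$ with $\langle y,\gamma\rangle=\|\gamma\|_Y$. Draw $i$ with probability proportional to $y_i\gamma_i/H(\rho_i)$. Delete the points of $S$ whose $i$th coordinate lies strictly inside the chosen gap. This leaves an *inner* piece, on the side of $\theta_{i,0}$, and an *outer* piece. Replace $S$ by the outer piece with probability $\rho_i$, and by the inner piece otherwise.

3. *Otherwise, stop or grow.* Estimate $\mathrm{vol}(S+K)/\mathrm{vol}(S)$ within a factor of $1.25$. If the estimate is at most 2, return $S\cap\prod_i[\theta_{i,-L},\theta_{i,L}]$. If not, replace $S$ by $S+K$.

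The run aborts after $4mT$ cuts, or when it is about to grow for the $T$th time. Thus $S$ is always a convex subset of $TK$.

**Lemma 4.** *If its estimates are accurate, a run that does not abort returns a convex set $S^*$ with $\mathrm{vol}(S^*+K)\le4\,\mathrm{vol}(S^*)$. This set lies in a box whose side lengths $s$ satisfy $\|s\|_Y\le4LR$.*

*Proof.* Intersecting with the box removes at most a $2.2\,mp_L<1/4$ fraction of $S$, and $\mathrm{vol}(S+K)\le3\,\mathrm{vol}(S)$. Also $s\le2L\gamma$ and $\|\gamma\|_Y\le2R$. ∎

**The mechanism.** If $\delta>0$, let $a=\lceil\ln(1/\eta)\rceil\ge3$ and $J=\lceil2N\ln(2N)\rceil$. If $\delta=0$, let $a=\infty$ and $J=1$, and omit step (c). Start with the uniform distribution $\pi$ on $[N]$ and perform $J$ rounds.

**(a)** Set $\mu_j=\pi_j/2+1/(2N)$ and $K=K_\mu$. Let $R_0=\|\Delta\|_Y/\epsilon$. Run GrowAndCut$(K,R)$ for $R=R_0,2R_0,4R_0,\dots$, up to the first value that is at least $TR_0$. Try each value several times, as specified in Appendix B. Let $S$ be the first set returned, and let $z_0$ be the lower corner of its box.

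**(b)** Let $t(x)=\min\{\tau\ge0:x\in S+\tau K\}$. Define two densities on the column space of $W$:
$$f\propto\big(e^{-3t}-e^{-3a}\big)_+,\qquad f^\circ\propto e^{-3t}\,\mathbf 1_{\{t\le a\}}.$$

**(c)** For each $j$, compute an estimate $\hat\ell_j\in[0,2N]$, with additive error at most 1, of
$$\ell_j=\eta^{-1}\,\mathbb E_{f^\circ}\big(|\partial_{v_j}t|-1\big)_+ .$$
Multiply $\pi_j$ by $\exp(\hat\ell_j/(2N))$ and renormalize.

Finally, choose a round uniformly at random and draw $X$ from its density $f$. With $\lambda=1000$, output
$$Z=\lambda(X-z_0+a\Delta/\epsilon)\ \text{ for Theorem 1},\qquad Z=\lambda(X-z_0)\ \text{ for Theorem 3}.$$

In this section we assume that estimates are accurate and sampling is exact. Appendix B accounts for the errors and bounds the running time.

### 3.2 Privacy

The Brunn–Minkowski inequality makes $\ln\mathrm{vol}(S+\tau K)$ concave in $\tau$. Lemma 4 therefore gives $\mathrm{vol}(S+\tau K)\le4^{\tau+1}\mathrm{vol}(S)$ for all $\tau\ge0$. Using $\int e^{-kt}=\int_0^\infty ke^{-k\tau}\mathrm{vol}(S+\tau K)\,d\tau$ for the first two bounds, and $t=0$ on $S$ for the third, we get
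$$\int e^{-3t}\le8\,\mathrm{vol}(S),\qquad\int e^{-2t}\le14\,\mathrm{vol}(S),\qquad\int(e^{-3t}-e^{-3a})_+\ge0.99\,\mathrm{vol}(S).\tag{1}$$

**Theorem 5.** *The mapping $D\mapsto b(D)-Z$ is $(\epsilon,\delta/4)$-DP.*

*Proof.* The definition of $t$ gives $h_K(\nabla t)\le1$ almost everywhere. If $\delta=0$, then every $v_j$ lies in $K$. A shift by $w_j$ then changes the log-density of $Z$ by at most $3\epsilon/\lambda$, which proves the claim.

Let $\delta>0$. Fix a point where $t$ is differentiable, put $\sigma_j=|\partial_{v_j}t|$, and let $I=\{j:\sigma_j>1\}$. If $\mu(I)\ge\eta$, the coefficients $\alpha_j=\pm\mu_j/\mu(I)$ on $I$ would give $h_K(\nabla t)>1$. Hence $\mu(I)<\eta$. The coefficients $\alpha_j=\pm\mu_j/\eta$ on $I$ are then admissible, and they give
$$\sum_j\mu_j(\sigma_j-1)_+\le\eta .$$
It follows that $(\sigma_j-1)_+/\eta\le2N$ and $\sum_j\pi_j\hat\ell_j\le3$.

Give each unnormalized weight the initial value 1. Since $e^x\le1+2x$ on $[0,1]$, their sum grows by a factor of at most $1+3/N$ per round. So for every $j$,
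$$\frac1{2N}\sum_{\text{rounds}}\hat\ell_j\le\ln N+\frac{3J}N .$$
Therefore the average of $\ell_j$ over the rounds is at most 8.

In each round, (1) gives
$$\int\big(|\partial_{v_j}f|-3f\big)_+\le\frac{3\int_{\{t\le a\}}(\sigma_j-1)_+e^{-3t}+3e^{-3a}\,\mathrm{vol}(S+aK)}{0.99\,\mathrm{vol}(S)}\le(25\ell_j+13)\eta .$$
Fix a Borel set $E$ and let $G(\tau)=\Pr[Z+\tau w_j\in E]$. Shifting $Z$ by $w_j$ shifts $X$ by $\epsilon v_j/\lambda$. Averaging the last display over the rounds yields
$$|G'(\tau)|\le\frac\epsilon\lambda\big(3G(\tau)+213\eta\big).$$
Hence $G(\pm1)\le e^{3\epsilon/\lambda}\big(G(0)+213\delta/\lambda\big)\le e^\epsilon G(0)+\delta/4$. ∎

### 3.3 Quality guarantee

We compare the algorithm with other mechanisms through the following object.

**Definition.** A *witness of cost $R$* for $K$ consists of a random vector $U\ge0$ and, for almost every value $u$ of $U$, a Lipschitz probability density $g_u$ on $\mathbb R^m$. The density $g_u$ is supported in an axis-parallel box with side lengths $u$, and
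$$\|\mathbb EU\|_Y\le R,\qquad\mathbb E\int h_K(\nabla g_U)\le\frac1{100}.$$

Call a coordinate *free* if it vanishes on all of $Y$. The algorithm never cuts along a free coordinate. In discussing witnesses and competing mechanisms, we delete the free coordinates, and we apply the potential below to the projection of $S$. Projection commutes with growth and with all cuts, so we suppress it in the notation.

We use the following result.

**Petridis's lemma [Pet12].** *Let $A_0$ and $B$ be nonempty finite subsets of an abelian group. Let $C$ minimize $|C+B|/|C|$ among nonempty subsets of $A_0$, and let $\kappa$ be the minimum. Then $|C+B+F|\le\kappa|C+F|$ for every finite set $F$.*

**Lemma 6.** *Let $g$ be a Lipschitz probability density supported in a box with side lengths $u$. Let $h>\int h_K(\nabla g)$ and $\xi>0$. There is a function $\Phi\ge1$ on nonempty bounded sets, monotone under inclusion and with $\Phi(\{0\})=1$, such that:*

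1. *$\Phi(S+K)\le e^h\,\Phi(S)$.*
2. *If $S_1,S_2\subseteq S$ are separated by a gap of at least $u_i+\xi$ in some coordinate $i$, then $\Phi(S_1)+\Phi(S_2)\le\Phi(S)$.*

*Proof.* Let $g_n(z)=\max_{v\in K/n}g(z-v)$. The functions $n(g_n-g)$ are uniformly bounded, have a common bounded support, and converge almost everywhere to $h_K(\nabla g)$. So we can fix an integer $n$ with $\int g_n<e^{h/n}$.

Let $\Lambda=\zeta\mathbb Z^m$ and $B=\Lambda\cap(K/n+[-\zeta,\zeta]^m)$. For sufficiently small $\zeta<\xi$, convergence of Riemann sums gives
$$\sum_{z\in\Lambda}\max_{v\in B}g(z-v)\le e^{h/n}\sum_{z\in\Lambda}g(z).$$
With $A_\tau=\{z\in\Lambda:g(z)>\tau\}$, this reads
$$\int_0^\infty|A_\tau+B|\,d\tau\le e^{h/n}\int_0^\infty|A_\tau|\,d\tau .$$
Some nonempty $A_\tau$ therefore satisfies $|A_\tau+B|\le e^{h/n}|A_\tau|$. Let $C\subseteq A_\tau$ be given by Petridis's lemma.

Write $[S]$ for the set obtained by rounding each point of $S$ down to $\Lambda$, and define
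$$\Phi(S)=|C+[S]|\,/\,|C| .$$
Since $[S+K/n]\subseteq[S]+B$, we have $\Phi(S+K/n)\le e^{h/n}\Phi(S)$. Applying this $n$ times proves property 1.

The width of $C$ in coordinate $i$ is at most $u_i$. Under the hypothesis of property 2, $C+[S_1]$ and $C+[S_2]$ are therefore disjoint subsets of $C+[S]$. ∎

**Theorem 7.** *Suppose $K$ has a witness of cost $R$. The probability that GrowAndCut$(K,R)$ aborts while all its estimates are accurate is at most $0.3$. If $R\ge TR_0$, this probability is zero, with or without a witness.*

*Proof.* Stop the run at its first inaccurate estimate, if there is one. For a cut from $S$ to $S'$ along coordinate $i$, call $H(\rho_i)$ its *entropy* and $\ln(\mathrm{vol}(S)/\mathrm{vol}(S'))$ its *loss*. Let $\mathcal H$ and $\mathcal L$ be the total entropy and total loss of the run.

*The loss is controlled by the entropy.* Write $\rho=\rho_i\le1/2$. The outer piece has relative volume at least $0.9\rho^2\ge\rho^3$. The inner piece has relative volume at least $1-1.1\rho\ge(1-\rho)^3$. The expected loss of the cut is thus at most $3H(\rho)$, so
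$$\mathbb E\mathcal L\le3\,\mathbb E\mathcal H.\tag{2}$$

*The entropy is controlled by the witness.* Fix $u$ and apply Lemma 6 to $g_u$. No cut increases $\Phi$. If $\gamma_i\ge u_i+\xi$, the two pieces carry fractions at most $q$ and $1-q$ of $\Phi(S)$, for some $q\in(0,1)$. The expected change in $\ln\Phi$ is then at most
$$\rho\ln q+(1-\rho)\ln(1-q)\le-H(\rho).$$
Initialization and growth raise $\ln\Phi$ by at most $hT$ in total, and $\ln\Phi$ is never negative. Letting $\xi\downarrow0$ and $h\downarrow\int h_K(\nabla g_u)$, we obtain
$$\mathbb E\sum_{\text{cuts}}H(\rho_i)\mathbf 1_{\{\gamma_i>u_i\}}\le T\int h_K(\nabla g_u).\tag{3}$$

Now draw $U$ independently of the run, and condition on the history just before a coordinate is chosen in step 2. The choice of probabilities in that step gives
$$\frac{\mathbb E_{i,U}\big[H(\rho_i)\mathbf 1_{\{\gamma_i\le U_i\}}\big]}{\mathbb E_i[H(\rho_i)]}=\frac{\sum_iy_i\gamma_i\Pr[U_i\ge\gamma_i]}{\langle y,\gamma\rangle}\le\frac{\langle y,\mathbb EU\rangle}{\|\gamma\|_Y}\le\frac12 .$$
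So, averaged over $U$, the left side of (3) is at least $\mathbb E\mathcal H/2$. Together with (2), this gives
$$\mathbb E\mathcal H\le0.02\,T,\qquad\mathbb E\mathcal L\le0.06\,T .$$

*Aborting is unlikely.* Every cut has entropy at least $\rho_i>1/(16m)$. By Markov's inequality, the run makes $4mT$ cuts with probability at most $0.08$.

Every growth step multiplies the volume by at least $1.5$, while $\mathrm{vol}(S)\le T^m\,\mathrm{vol}(K)$ throughout. A run with $T-1$ growth steps therefore has
$$\mathcal L\ge(T-1)\ln1.5-m\ln T\ge0.3\,T.\tag{4}$$
This has probability at most $0.2$.

Finally, if $R\ge TR_0$, then $\|\gamma\|_Y\le2TR_0\le2R$ at all times. No cut is made, so (4) is impossible. ∎

### 3.4 Optimality among all private mechanisms

Define the *cost* of a competing mechanism as the supremum over $D$ in the definition of $\mathrm{OPT}_Y$ or $\mathrm{OPT}_\infty$. We call these the *one-sided* and *two-sided* cases.

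**Theorem 8.** *If an $(\epsilon,\delta)$-DP mechanism has finite cost $\omega$, in either case, then every $K_\mu$ has a witness of cost $O(\omega)$.*

The proof uses two lemmas from Appendix A. The first makes the mechanism additive. The second converts privacy for whole records into a bound on derivatives. Put $r=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$ and $\delta'=(e-1)\eta<1/5$.

**Lemma 9.** *There is a random vector $Z_*$ such that, for every $v\in\{\pm rw_j\}$ and every Borel set $E$,*
$$\Pr[Z_*+v\in E]\le e\Pr[Z_*\in E]+\delta'.\tag{5}$$
*In the one-sided case, $Z_*\ge0$, $\|\mathbb EZ_*\|_Y\le\omega$, and $aR_0\le12\omega$. In the two-sided case, $\mathbb E\|Z_*\|_\infty\le\omega$ and $R_0\le20\omega$.*

**Lemma 10.** *Let $Z_{k,l}$ be independent copies of $Z_*$, and let*
$$Z'=Z_{0,1}+\sum_{k\ge1}2^{-k}\sum_{l=1}^{6k}Z_{k,l}.$$
*Let $g$ be the law of $Z'$ convolved with any smooth, compactly supported probability density $\psi$. There is an absolute constant $C_0$ such that, for every $j$,*
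$$\int\big(|\partial_{v_j}g|-C_0g\big)_+\le C_0\eta .$$

*Proof of Theorem 8.* The coefficients in $Z'$ sum to 13. Choose $\psi$ supported in a sufficiently small cube in the positive orthant. In the one-sided case, $g$ is then supported in that orthant and its mean has $Y$-norm at most $14\omega$. In the two-sided case, $\int\|z\|_\infty g\le14\omega$.

Let $K=K_\mu$. For $\eta>0$, the two constraints on the coefficients in $K_\mu$ give
$$h_K(\nabla g)\le C_0g+\eta^{-1}\sum_j\mu_j\big(|\partial_{v_j}g|-C_0g\big)_+ .$$
For $\eta=0$ we have $h_K(\nabla g)\le C_0g$ directly. Either way, $\int h_K(\nabla g)\le2C_0$.

In the one-sided case, let $U$ be the sum of two independent samples from $g$. Let
$$g_u(z)=\frac{g(z)\,g(u-z)}{(g*g)(u)}$$
be the conditional density of the first sample given $U=u$. It is smooth and supported in $\prod_i[0,u_i]$. We have $\|\mathbb EU\|_Y\le28\omega$, and the product rule gives $\mathbb E\int h_K(\nabla g_U)\le4C_0$.

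In the two-sided case, let $\chi(z)=\min\{1,(2-\|z\|_\infty/(28\omega))_+\}$. Then $\int g\chi\ge1/2$ and $h_K(\nabla\chi)\le R_0/(28\omega)\le1$. The density $\tilde g\propto g\chi$ is supported in a cube of side $112\omega$, and $\int h_K(\nabla\tilde g)\le4C_0+2$. Here $U$ is constant.

Dilating a density by a factor $k$ multiplies the sides of its box by $k$ and divides the gradient integral by $k$. A constant dilation therefore gives the witness. ∎

**Proof of Theorems 1 and 3.** Take a mechanism whose cost $\omega$ is at most twice the relevant optimum. By Theorems 7 and 8 and Lemma 9, with high probability step (a) returns a set with $R=O(\omega)$ in every round. By Lemma 4, each of the boxes then satisfies $\|s\|_Y=O(L\omega)$.

For Theorem 1, $X\in S+aK$ implies
$$0\le Z\le\lambda(s+2a\Delta/\epsilon).$$
Hence $\|Z\|_Y\le\lambda(\|s\|_Y+2aR_0)=O(L\omega)$.

For Theorem 3, we have $\|Z\|_\infty\le\lambda(\|s\|_\infty+t(X)R_0)$. Since $te^{-3t}\le e^{-2t}$, (1) gives $\mathbb E\,t(X)\le15$. Hence $\mathbb E\|Z\|_\infty=O(L\omega)$.

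Privacy follows from Theorem 5. Appendix B handles the remaining low-probability events. ∎

**Proof of Theorem 2.** Since $Y$ is nonempty and bounded, duality shows that the program is feasible for every right-hand side $b$, with value $\mathrm{val}(b)=\min_{y\in Y}\langle y,b\rangle$. Solve it with right-hand side $b(D)-Z$, where $Z$ comes from Theorem 1. The solution is private and feasible. Evaluating at a dual optimum for $b(D)-Z$ gives
$$\mathrm{val}(b(D))-\mathrm{val}(b(D)-Z)\le\|Z\|_Y .$$

Now let $x(D)$ be any always-feasible private solver. Then $M(D)=Ax(D)$ is admissible in the definition of $\mathrm{OPT}_Y$. If $b(D)$ lies in the column space of $A$, then $\langle y,b(D)\rangle=\mathrm{val}(b(D))$ for all $y\in Y$. Consequently,
$$\big\|\mathbb E[b(D)-M(D)]\big\|_Y=\mathrm{val}(b(D))-\mathbb E\langle c,x(D)\rangle .$$
The worst-case expected loss of this solver is therefore at least $\mathrm{OPT}_Y$. ∎

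## 4 Conclusions

For any linear dependence of the constraints on the data, a polynomial-time algorithm can find private noise that never causes a violation and is optimal within $O(\log\log m)$. That factor enters only in Lemma 4, where $2L$ gaps between quantiles are added up. We do not know whether it can be made constant.

The running time is a large polynomial, and the benchmark places no bound on the size of the database. When $b(D)$ leaves the column space of $A$, our comparison is with $\mathrm{OPT}_Y$ rather than with the objective loss of all solvers. Competing with all solvers in that case remains open.

## A Omitted proofs from Section 3

### Proof of Lemma 9

Let $Z_D=b(D)-M(D)$ and $D'=D+re_j$. Then
$$Z_D+rw_j=b(D')-M(D),\qquad Z_{D'}=b(D')-M(D').$$
By group privacy, these two vectors satisfy the $(1,\delta')$-DP inequality in both directions, because $\delta(e^{r\epsilon}-1)/(e^\epsilon-1)\le\delta'$.

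Draw $D$ uniformly from $\{1,\dots,n\}^N$. The laws of $D$ and $D'$ are within total variation distance $r/n$. So $Z_D$ satisfies (5) with an extra additive term $er/n$.

These laws have bounded first moments, since free coordinates have been deleted. A subsequence therefore converges weakly as $n\to\infty$. Let $Z_*$ have the limiting law. Inequality (5) passes to the limit for continuous test functions with values in $[0,1]$, and then to Borel sets by regularity. Nonnegativity is preserved, and the moment bounds follow from Fatou's lemma.

Fix $i$ and choose $v\in\{\pm rw_j\}$ whose $i$th coordinate is $r\Delta_i$.

In the one-sided case, let $F(k)=\Pr[Z_{*,i}<kr\Delta_i]$. Then $F(0)=0$ and $F(k)\le eF(k-1)+\delta'$, so $F(k)\le\eta e^k$. Take $k=\lfloor\ln(1/(2\eta))\rfloor$, which is at least $a/3$. Then $F(k)\le1/2$, and so $\mathbb EZ_{*,i}\ge a\Delta_i/(12\epsilon)$. Taking $Y$-norms gives $aR_0\le12\omega$.

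In the two-sided case, let $p=\Pr[|Z_{*,i}|\ge r\Delta_i/2]$. Inequality (5) gives $1-p\le ep+\delta'$, so $p\ge1/5$. Thus $\omega\ge\Delta_i/(20\epsilon)$ for every $i$. ∎

### Proof of Lemma 10

The idea is that a sum of fair coins at scales $2^{-k}$ is uniform on an interval. We show that the terms of $Z'$ very likely contain such coins in any prescribed direction $v=rw_j$.

Let $P$ and $P'$ be the laws of $Z_*$ and $Z'$. The series defining $Z'$ converges almost surely because $Z_*$ has a finite first moment. Let $\mathsf T_v$ denote translation by $v$, and let $\Gamma_v$ be the uniform law on $\{0,v\}$. In an inequality between measures, $\langle x\rangle$ denotes some nonnegative measure of mass at most $x$. Thus (5) says that $\mathsf T_{\pm v}P\le eP+\langle\delta'\rangle$.

*Extracting coins.* Let $Q=\min(P,\mathsf T_{-v}P)$. Both $Q$ and $\mathsf T_vQ$ lie between $(P-\langle\delta'\rangle)/e$ and $P$. Hence
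$$P=\Gamma_v*Q+B,\qquad0\le B\le(1-1/e)P+\langle\delta'/e\rangle .$$
Since $1-1/e+\delta'/e\le3/4$, expanding the convolution gives
$$B^{*n}\le(3/4)^n\big(P^{*n}+\langle n\delta'\rangle\big).$$
The measure $P^{*n}-B^{*n}$ is the convolution of $\Gamma_v$ with a nonnegative measure. Its convolution square thus has $\Gamma_v*\Gamma_v$ as a factor. That square falls short of $P^{*2n}$ by a nonnegative measure bounded by $2P^{*n}*B^{*n}$.

Let $F_k$ be the law of the $k$th term of $Z'$. For $k\ge1$, take $n=3k$ and rescale by $2^{-k}$. We get a decomposition $F_k=G_k+B_k$ into nonnegative measures, where $G_k$ has $\Gamma_{2^{-k}v}^{*2}$ as a factor and
$$B_k\le2(27/64)^k\big(F_k+\langle3k\delta'\rangle\big).\tag{6}$$
Set $B_0=F_0=P$, which also satisfies (6).

*The last bad level.* Sample the terms independently from these mixtures, and call level $k$ *bad* if its term comes from $B_k$. Level 0 is always bad. By (6) and the Borel–Cantelli lemma, there is almost surely a last bad level.

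Let $P_k$ be the law of $Z'$ restricted to the event that this level is $k$. Then $P'=\sum_kP_k$. Convolving (6) with the laws of all other terms gives
$$P_k\le2(27/64)^k\big(P'+\langle3k\delta'\rangle\big).\tag{7}$$

Put $\tau=2^{-k}$. On this event, the coins at the levels beyond $k$ add up to two independent uniform points of the segment $[0,\tau v]$. So $P_k$ has as a convolution factor the law of $\vartheta v$, where $\vartheta$ has the triangular density $\varphi$ on $[0,2\tau]$. For almost every $x$,
$$|\varphi'(x)|\le\tau^{-1}\big(\varphi(x-\tau)+\varphi(x)+\varphi(x+\tau)\big).$$
Indeed, both sides equal $\tau^{-2}$ on $[0,2\tau]$, and the left side vanishes elsewhere. Therefore
$$|\partial_v(\psi*P_k)|\le2^k\,\psi*\big(\mathsf T_{-\tau v}P_k+P_k+\mathsf T_{\tau v}P_k\big).$$

The vector $Z'$ has a copy of $\tau Z_*$ as an independent summand, so $\mathsf T_{\pm\tau v}P'\le eP'+\langle\delta'\rangle$. Combining this with (7) and summing over $k$ gives
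$$|\partial_vg|\le\sum_{k\ge0}2\Big(\frac{27}{32}\Big)^k\Big((2e+1)\,g+\psi*\big\langle(9k+2)\delta'\big\rangle\Big).$$
Termwise differentiation is valid because $\nabla\psi$ is bounded and the masses of the $P_k$ sum to 1.

The right side is $O(g)$ plus a nonnegative function of integral $O(\delta')$. Since $v_j=v/(r\epsilon)$ and $r\epsilon\ge1/2$, the lemma follows. ∎

## B Running time and estimation errors

We use standard algorithms for convex bodies [DFK91, LV07]. Suppose a body has a separation oracle, lies in a known ball of radius $2^n$, and contains a ball of radius $2^{-n}$. The following tasks then take time polynomial in the dimension, $n$, and $\log(1/\beta)$:

- estimating its volume within a factor of $1.1$, with failure probability $\beta$;
- sampling, to total variation distance $\beta$, from a density on it proportional to $e^{-\phi}$, where $\phi$ is convex, efficiently computable, and bounded by $n$ in absolute value.

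Continuous samples are represented by points of a fine grid, spread uniformly over their cells.

**Sizes of the bodies.** A growth step adds $O(N)$ variables and inequalities to a linear description of $S$, and a cut adds one inequality. So every body we use is a projection of a polytope of polynomial size. Linear programming provides separation oracles and evaluates $t$ and its gradient.

When the estimates are accurate, each cut retains at least a $(16m)^{-3}$ fraction of the volume. Hence
$$\mathrm{vol}(S)\ge(16m)^{-12mT}\,\mathrm{vol}(K),\qquad S\subseteq TK .$$
Thus $S$ contains a ball of radius $2^{-\mathrm{poly}}$, and a fixed polynomial number of bits suffices for the thresholds and weights.

Since $p_L>(16m)^{-2}$, polynomially many samples determine the thresholds. The quantities averaged in step (c) lie in $[0,2N]$, so polynomially many samples suffice there too. By (1), we can sample $f$ by rejection from $f^\circ$, with constant acceptance probability.

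**Failures when $\delta>0$.** Let $\beta=\min\{\delta/10,\,1/(T+a)\}$. Try each value of $R$ in step (a) $O(\log(J/\beta))$ times. Set the remaining accuracies so that the implementation agrees with the analysis of Section 3 except with probability $\beta$.

Impose a polynomial time limit, and output $Z=0$ if it is exceeded or no set is found. Clip each $Z_i$ to absolute value at most $2\lambda(T+a)\Delta_i/\epsilon$. For Theorem 1, also clip it to be nonnegative. Clipping does not change a correct sample, and it ensures feasibility with probability 1.

Failures add at most $(1+e^\epsilon)\beta<\delta/2$ to the privacy parameter in Theorem 5. They add $O(\beta(T+a)R_0)=O(\omega)$ to the expected error.

**Failures when $\delta=0$.** The density $f\propto e^{-3t}$ gives an $\epsilon$-DP mechanism for every nonempty compact $S$, so estimation errors cannot affect privacy. Use $S=\{0\}$ and $z_0=0$ if no set is found.

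Let $\|\cdot\|_K$ be the norm with unit ball $K$. For any nonempty $S\subseteq TK$ we have $|t(x)-\|x\|_K|\le T$. Comparing $f$ with the density proportional to $e^{-3\|x\|_K}$ gives
$$\mathbb E\,e^{\|X\|_K}\le e^{6T}(3/2)^m .$$
Hence $\mathbb E\|X\|_K=O(T)$. A failure probability of $1/T$ therefore adds only $O(R_0)=O(\omega)$ to the expected error.

The same bound shows that restricting $f$ to $O(T+\log(1/\beta))\cdot K$ changes it by at most $\beta/2$ in total variation. Sampling from this restriction to accuracy $\beta/2$ gives the sampler claimed in Theorem 3. ∎
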